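\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\Large\textbf{A Short Proof of Consistency for the Structural Classification of Locally Stationary Time Series}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally stationary time series can be classified by how much their autoregressive coefficients vary over time. We give a short, self-contained proof of the main theorem of Qian, Ding and Li (2025) on this method. We center the least squares estimator at a deterministic projection, after which one inequality for quadratic forms controls all the randomness. No autoregressive approximation theorem is needed. Two counterexamples show that the original error bound is false as printed. We prove it, with the original rate and growth condition, when four moments exist and the sieve is either local or not too small. Neither condition can be dropped, and we prove a corrected bound without them. The original separation statement is true, but its hypothesis is never met. We prove separation under a hypothesis that can be met.
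\end{abstract}

\noindent{\bf Key Words:} Locally stationary time series; Physical dependence; Quadratic form; Sieve least squares; Time series classification.

\section{Introduction}

Telling two classes of nonstationary signals apart is a recurring statistical task, with seizure detection from electroencephalograms as a leading case. Qian, Ding and Li (2025), henceforth QDL, fit a time-varying autoregressive (AR) model of order $b$ by ordinary least squares (OLS) on a sieve of dimension $c$. Their feature is the maximum deviation over time of the fitted coefficients. Their main result is Theorem 2. Its part (a) bounds the estimation error uniformly over the lags, and its part (b) concludes that the features of the two classes separate. Our subject is the proof of this theorem.

Earlier work falls into two groups. The first treats locally stationary series through AR approximation (Ding and Zhou, 2020, 2023, 2025), and the proof of QDL belongs here. It uses decay estimates for inverse covariance matrices, and a representation of the series as an AR process plus a remainder. For the Gram matrix and the score it refers to two arguments of Ding and Zhou (2025). The closest later result is Theorem 3.1 of Ding, Qian and Wang (2026), which also starts from an AR approximation. It covers multivariate series with geometric dependence, more than four moments and $b\asymp\log n$. The second group concerns series regression (Newey, 1997; Huang, 2003; Belloni et al., 2015; Chen and Christensen, 2015). From it we borrow the comparison of OLS with a projection, and the idea that projections onto splines and wavelets are stable in the uniform norm.

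In this article, we compare the OLS estimator directly with a weighted projection of the local Yule--Walker solution. The Gram matrix and the score then consist of quadratic forms in the data, whose Frobenius norms can be read off. A single lemma bounds both. Prediction errors, the AR representation and the limit of the Gram matrix never appear, and QDL's Theorem 1 is not needed. What remains is a deterministic bias bound. We use no lemma from QDL or from the first group of papers. For completeness we also prove a sharper form of their Theorem 1.

Both of our tools adapt known ideas. Lemma \ref{lem:quad} combines the resampling bound of Efron and Stein (1981) with the coupling of Wu (2005). Related inequalities for quadratic forms appear in Liu and Wu (2010) and Yaskov (2015). Lemma \ref{lem:inv} is a form of Wiener's lemma, proved by the commutator method of Sj\"ostrand (1995); see also Shin and Sun (2009). The decay of the inverse in Theorem \ref{thm:pop} is a case of a theorem of Jaffard (1990). We prove all three.

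The theorem of QDL cannot be proved exactly as printed, because its part (a) is false in that generality. It fails with fewer than four moments, and it fails for Legendre polynomials when $c$ grows slowly. Theorem \ref{thm:main} gives a bound that covers both situations. This bound implies the printed one when four moments exist and the sieve is local or not too small. We also show that the hypothesis of their part (b) is never satisfied, and we replace it with a gap between the population features.

Our notation is as follows. Constants $C$ may change from line to line and do not depend on $n,b,c$, the lag or the time. For vectors, $|\cdot|_s$ is the $\ell_s$ norm and $|\cdot|=|\cdot|_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_s$ is the $L_s$ norm. For a function $h$ on $[0,1]$, $\osc h=\sup_{s,t}|h(s)-h(t)|$ and $\|h\|_{C^d}=\max_{0\le m\le d}\sup_t|h^{(m)}(t)|$. We write $x\gg y$ for $x/y\to\infty$.

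Section \ref{sec:method} recalls the features, and Section \ref{sec:theory} states the results. The appendix contains the counterexamples and the proofs.

\section{Feature Construction and Classification}
\label{sec:method}

Let $z=(z_1,\ldots,z_n)^\top$ be a time series and put $t_i=i/n$. Let $\alpha=(\alpha_1,\ldots,\alpha_c)^\top$ be basis functions on $[0,1]$ with span $\V_c$, and put
\[
\xi_c=\sup_t|\alpha(t)|_\infty,\qquad \zeta_c=\sup_t|\alpha(t)|\le\sqrt c\,\xi_c .
\]
With $X_i=(z_{i-1},\ldots,z_{i-b})^\top$, the OLS estimator $\widehat\phi=(\widehat\phi_1,\ldots,\widehat\phi_b)^\top$ minimizes $\sum_{i>b}\{z_i-u(t_i)^\top X_i\}^2$ over $u\in\V_c^b$. Given $1\le b^*<b$, the features of QDL are
\[
D(j)=\osc\widehat\phi_j,\qquad S=\max_{j\in J}D(j),\qquad J=\{j:\max(b-b^*+1,b^*)\le j\le b\}.
\]
As in their theory, $b,b^*,c$ are deterministic and may depend on $n$. A new series is classified by comparing its value of $S$ with a threshold. When two classes are present, a subscript $g=1,2$ indicates the class, and limits are taken as $n_1,n_2\to\infty$.

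\section{Theoretical Analysis}
\label{sec:theory}

\subsection{The model and its population features}

Let $z_i=G(t_i,\F_i)$, where $\F_i=(\ldots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are i.i.d. For a function $F$ of the innovations, $F^{[m]}$ denotes the result of replacing $\eta_m$ by an independent copy. Define
\[
\delta(j)=\sup_t\|G(t,\F_j)-G(t,\F_j)^{[0]}\|_q,\qquad \gamma(t,k)=\operatorname{Cov}\{G(t,\F_0),G(t,\F_k)\},
\]
and $\Gamma^m(t)=(\gamma(t,|j-k|))_{1\le j,k\le m}$. The following is the model of QDL.

\begin{assumption}\label{as:model}
$\E G(t,\F_0)=0$, and there are $q>2$, $\tau>1$ and $\kappa>0$ such that, for all $s,t\in[0,1]$ and $j\ge1$,
\begin{gather*}
\|G(t,\F_0)\|_q\le C,\qquad \|G(s,\F_0)-G(t,\F_0)\|_q\le C|s-t|,\\
\delta(j)\le Cj^{-\tau},\qquad \lambda_{\min}\{\Gamma^j(t)\}\ge\kappa .
\end{gather*}
\end{assumption}

Write $\Gamma=\Gamma^b$, $\Omega=\Gamma^{-1}$, $\nu(t)=(\gamma(t,1),\ldots,\gamma(t,b))^\top$ and $\rho(k)=(1+|k|)^{-\tau}$. The AR coefficient functions and the population features are
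\[
\phi(t)=\Omega(t)\nu(t),\qquad D^*(j)=\osc\phi_j,\qquad S^*=\max_{j\in J}D^*(j).
\]
QDL compare $D^*(j)$ with
\[
L(j)=\osc\sum_{k=1}^bw_j(k)\gamma(\cdot,k)\quad\text{and}\quad U(j)=\sum_{k=1}^b|w_j(k)|\osc\gamma(\cdot,k)\ge L(j),
\]
for weights satisfying
\begin{equation}\label{eq:w}
|w_j(k)|\le C\left\{(b/\log b)^{1-\tau}+\mathbb I(|j-k|<b/\log b)\right\}.
\end{equation}
Their display (23) multiplies the indicator by a factor that lies between two positive constants, so it is equivalent to \eqref{eq:w}.

\begin{theorem}\label{thm:pop}
Under Assumption \ref{as:model}, take $w_j(k)=\sup_t|\Omega_{jk}(t)|$. Then, for $1\le j,k\le b$:
\begin{enumerate}[(a)]
\item $D^*(j)=\osc\sum_k\Omega_{jk}(\cdot)\gamma(\cdot,k)$.
\item $w_j(k)\le C\rho(j-k)$, so \eqref{eq:w} holds, and $D^*(j)\le U(j)+C\sum_kk^{-\tau}\osc\Omega_{jk}$.
\item Each of $D^*(j)$, $L(j)$ and $U(j)$ is at most $Cj^{-\tau}$.
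\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:pop}. Part (c) gives $L(j)-Cj^{-\tau}\le D^*(j)\le U(j)+Cj^{-\tau}$. For $j\asymp b^a$, these are the remaining assertions (24) and (25) of QDL's Theorem 1, with a smaller error term.

\subsection{Asymptotic guarantees}

We next spell out the conditions on smoothness and on the sieve.

\begin{assumption}\label{as:sieve}
For some integer $d\ge1$ and some $\kappa_0>0$:
\begin{enumerate}[(i)]
\item $\gamma(\cdot,k)\in C^d$ and $\|\gamma(\cdot,k)\|_{C^d}\le C$ for $0\le k\le b$;
\item every $h\in C^d$ is within uniform distance $Cc^{-d}\|h\|_{C^d}$ of $\V_c$;
\item $\lambda_{\min}\{n^{-1}\sum_{i>b}\alpha(t_i)\alpha(t_i)^\top\}\ge\kappa_0$ for large $n$.
\end{enumerate}
For a periodic sieve, $C^d$ is the periodic class. Moreover,
\begin{equation}\label{eq:growth}
bc\,\xi_c^2\left(n^{-1/2}+n^{2/(\tau+1)-1}\right)\to0.
\end{equation}
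\end{assumption}

Condition \eqref{eq:growth} is the growth condition of QDL. Item (i) is their smoothness assumption, read uniformly in the lag because they use it uniformly. Items (ii) and (iii) are the standard properties of a sieve that their proof uses for the approximation error and the Gram matrix. Item (iii) follows from \eqref{eq:growth} for any orthonormal basis with $\|h'\|_{L_2}\le Cc^2\|h\|_{L_2}$ on $\V_c$, such as polynomials, trigonometric functions, and smooth splines or wavelets. Indeed, if $\|h\|_{L_2}=1$, then $|n^{-1}\sum_{i>b}h(t_i)^2-1|\le(2\|h'\|_{L_2}+b\zeta_c^2)/n\to0$. Note also that (iii) gives $\zeta_c^2\ge\xi_c^2\ge\kappa_0$.

Call the sieve \emph{local} if $\V_c$ has a basis satisfying (iii) whose $\ell$th member is bounded by $C\sqrt c$ and vanishes unless $t$ is within $C/c$ of $\ell/c$ modulo one. Splines with equally spaced knots are local, by means of B-splines. So are compactly supported wavelets, by means of the scaling functions at the finest level.

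Theorem 2(a) of QDL asserts that
\begin{equation}\label{eq:claim}
\max_{j\le b}|D(j)-D^*(j)|=O_\P(R),\qquad R=\xi_c\zeta_c\sqrt{\frac{bc}n}\left(1+bc^{-d}+\frac{b^2}n\right)+c^{-d}.
\end{equation}
Their Theorem 2(b) asserts that $\P(|S_1-S_2|>\vartheta)\to1$ for some $\vartheta=\vartheta(n_1,n_2)>0$. It assumes that, in both classes,
\begin{equation}\label{eq:signal}
L(j)\gg\Psi:=b^{(1-\tau)a}+b^{2-\tau}+R\quad\text{for } j\in J,
\end{equation}
where $b^*\asymp b^a$. It also assumes a comparison between the classes, which their proof uses in the form $L_1>CU_2$ for a large $C$.

To state our result, put $\theta=n^{\max(2/q-1/2,\,0)}$, so that $\theta=1$ when $q\ge4$. Put $\Lambda=1$ for a local sieve and $\Lambda=\zeta_c\sqrt b$ otherwise, and let
\[
r=\theta\zeta_c^2\sqrt{b/n}+\Lambda c^{-d},\qquad \Delta=|S_1^*-S_2^*|.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model} and \ref{as:sieve} hold in each class. If $q<4$, assume also that $\theta b\zeta_c^2/\sqrt n\to0$.
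\begin{enumerate}[(a)]
\item In each class, $\max_{j\le b}|D(j)-D^*(j)|=O_\P(r)$. In particular, \eqref{eq:claim} holds if $q\ge4$ and either the sieve is local or $n=O(\xi_c^2c^{2d+1})$.
\item If $\Delta\gg r_1+r_2$, then $\P(|S_1-S_2|>\Delta/2)\to1$.
\item Under Assumption \ref{as:model} alone, any weights obeying \eqref{eq:w} satisfy $\max_{j\in J}L(j)=O(\Psi)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Two remarks relate the theorem to that of QDL.

First, part (a) allows every $\tau>1$ and every $b$ permitted by \eqref{eq:growth}. With four moments, it gives \eqref{eq:claim} for all $c$ on local sieves, and on every sieve once $c$ is at least of the usual order $n^{1/(2d+1)}$. Examples \ref{ex:leg} and \ref{ex:tail} show that neither the condition on the sieve nor the condition on $q$ can be removed. For $q\ge4$, the proof in fact reduces \eqref{eq:claim} to a deterministic statement. By \eqref{eq:stoch}, it holds if and only if $\max_j|\osc f_j-D^*(j)|=O(R)$, where $f$ is the projection defined there.

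Second, part (c) shows that \eqref{eq:signal} never holds. Hence Theorem 2(b) and Corollary 1 of QDL, which both assume it, are true as printed but apply to no process. Part (b) supplies the intended content. The conditions of QDL serve only to produce a gap $S_1^*-S_2^*\ge L_1-U_2-O(\Psi_1+\Psi_2)\gg R_1+R_2$, and we take the gap itself as the hypothesis. It can be met. For two processes of the form \eqref{eq:ma} below, $\Delta=|\osc\psi_1-\osc\psi_2|$, so any fixed difference suffices when $r_1,r_2\to0$.

\begin{corollary}\label{cor}
Take a fixed number of training and testing series, with at least one training series in each class, and fit those of class $g$ with common $b_g,b_g^*$. Suppose each series satisfies the conditions of Theorem \ref{thm:main} with $\Delta\gg r$. Assign each testing series to the class whose median training feature is closer to its own feature. Then all testing series are classified correctly with probability tending to one.
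\end{corollary}

The proof is in Appendix \ref{app:cor}. This rule thresholds at the midpoint of the two medians. QDL use the smallest optimal point of a grid, for which we make no claim under the gap condition.

\bigskip
\begin{center}{\Large\bf Supplementary Appendix}\end{center}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Appendix \ref{app:ex} explains why the conditions in Theorem \ref{thm:main}(a) are needed. Appendix \ref{app:proofs} contains the proofs and can be read first.

\subsection{Additional discussions of the conditions}
\label{app:ex}

Both examples satisfy the hypotheses of QDL's Theorem 2(a), as well as Assumptions \ref{as:model} and \ref{as:sieve}, with $\tau=3$. They use any fixed $b\ge2$ and the orthonormal Legendre basis, for which $\xi_c=\sqrt{2c-1}$ and $\zeta_c=c$.

\begin{example}[A small polynomial sieve]\label{ex:leg}
Let the $\eta_i$ be standard normal, let $\psi\in C^1$ satisfy $|\psi|\le1/4$, and set
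\begin{equation}\label{eq:ma}
G(t,\F_i)=\eta_i\cos\omega(t)+\eta_{i-b}\sin\omega(t),\qquad \omega=\tfrac12\arcsin(2\psi).
\end{equation}
The only nonzero autocovariances are $\gamma(t,0)=1$ and $\gamma(t,b)=\psi(t)$. Thus we may take $\kappa=1/2$ and $d=1$, and we have $\Gamma=I$ and $\phi=(0,\ldots,0,\psi)^\top$. Let $\Pi_N$ be the $L_2$ projection onto polynomials of degree at most $N=c-1$. For fixed $c$, \eqref{eq:stoch} and the convergence of Riemann sums give $D(b)\to\osc\Pi_N\psi$ in probability.

Let $N\ge2$ be even, and let $P_N$ be the Legendre polynomial on $[0,1]$ with $P_N(0)=P_N(1)=1$. Put $e=\Pi_N\psi-\psi$. Then $e\perp P_N'$ and $(\Pi_N\psi)'\perp P_N$. For nondecreasing $\psi$, therefore,
\[
\osc\Pi_N\psi-\osc\psi\ge e(1)-e(0)=\int_0^1(eP_N)'=-\int_0^1\psi'P_N .
\]
Laplace's formula gives $\int_0^1|P_N|\ge C^{-1}N^{-1/2}$ (Szeg\H{o}, 1975, Theorem 8.21.2). By the uniform boundedness principle, some continuous $h$ has $-N\int hP_N\to+\infty$ along a sequence of even $N$. Since $\int P_N=0$, we may add a constant and rescale to get $0\le h\le1/4$. Take $\psi(t)=\int_0^th$. Let $N=N(n)$ run through that sequence so slowly that \eqref{eq:growth} holds, $R\le2/c$ eventually, and $c\{D(b)-\osc\Pi_N\psi\}\to0$ in probability. Then $\{D(b)-D^*(b)\}/R\to\infty$ in probability, so \eqref{eq:claim} fails.
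\end{example}

\begin{example}[Fewer than four moments]\label{ex:tail}
Fix $q\in(2,4)$. Choose $s\in(q,4)$ close to $q$, and then $\varepsilon>0$ small, so that
\[
2/s-1>2\varepsilon+\max(4/q-2,\,-1/2),\qquad 2\varepsilon<1-2/q.
\]
Let the $\eta_i$ be symmetric with $\P(|\eta_i|>x)=x^{-s}$ for $x\ge1$, and let $z_i=\eta_i\eta_{i-1}$. This is stationary white noise, so $\phi=0$ and any $d$ is allowed. With $c=\lfloor n^\varepsilon\rfloor$ and $d\ge1/(2\varepsilon)$, we have $R=O(n^{2\varepsilon-1/2})=o(n^{2/s-1})$.

Put $Y_k=n^{-1}\sum_{i>b}(2t_i-1)z_{i-1}z_{i-k}$. One of the normal equations reads
\[
Y_0=\sum_{k=1}^bn^{-1}\sum_{i>b}(2t_i-1)z_{i-1}z_{i-k}\widehat\phi_k(t_i)=\sum_{k=1}^bY_k\widehat\phi_k(0)+O_\P(1)\max_kD(k).
\]
Since $\E Y_k=O(1/n)$, Lemma \ref{lem:quad} gives $Y_k=O_\P(n^{2/q-1})$. By \eqref{eq:stoch}, $\widehat\phi_k(0)=O_\P(c^2n^{2/q-1})$. Hence \eqref{eq:claim} would imply $Y_0=o_\P(n^{2/s-1})$.

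However, given the moduli of the innovations, the variables $z_{i-1}z_i=\eta_{i-1}^2\eta_i\eta_{i-2}$ have independent fair signs. So $|Y_0|$ is at least the modulus of its largest term with conditional probability at least $1/2$. With probability bounded away from zero, some $i\ge3n/4$ has $\eta_{i-1}^2\ge n^{2/s}$. Thus $\liminf\P(|Y_0|\ge n^{2/s-1}/2)>0$, and \eqref{eq:claim} fails.
\end{example}

\subsection{Proofs}
\label{app:proofs}

Replacing $q$ by $\min(q,4)$, we assume $q\le4$. Put $p=q/2$, so that $\theta=n^{1/p-1/2}$.

The martingale differences $\mathcal P_mF=\E(F\mid\F_m)-\E(F\mid\F_{m-1})$ equal $\E(F-F^{[m]}\mid\F_m)$. For $1<s<\infty$ and $s'=\min(s,2)$, the inequality of Burkholder (1973) and Jensen's inequality therefore give
\begin{equation}\label{eq:burk}
\|F-\E F\|_s^{s'}\le C\sum_m\|\mathcal P_mF\|_s^{s'}\le C\sum_m\|F-F^{[m]}\|_s^{s'}.
\end{equation}
Also $\delta\le C\rho$, and $\rho*\rho\le C\rho$ because $\tau>1$. Orthogonality of the $\mathcal P_m$ then gives
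\begin{equation}\label{eq:cov}
|\operatorname{Cov}\{G(s,\F_i),G(t,\F_k)\}|\le\sum_m\delta(i-m)\delta(k-m)\le C\rho(i-k).
\end{equation}

\begin{lemma}\label{lem:quad}
If a vector $Y$ has coordinates $z^\top A_hz$, with deterministic matrices $A_h$, then
\[
\big\|\,|Y-\E Y|\,\big\|_p\le C\theta\Big(\sum_h\|A_h\|_F^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For a deterministic vector $x$, \eqref{eq:burk} and Young's convolution inequality give $\|x^\top z\|_q^2\le C\sum_m\{\sum_i\delta(i-m)|x_i|\}^2\le C|x|^2$. Now let $Q=z^\top Az$. We may take $A$ symmetric, with rows $a_i^\top$. Then
\[
Q-Q^{[m]}=\sum_i(z_i-z_i^{[m]})\,a_i^\top(z+z^{[m]}),\qquad\text{so}\qquad \|Q-Q^{[m]}\|_p\le C\sum_i\delta(i-m)|a_i|
\]
by H\"older's inequality. Using \eqref{eq:burk} and Young's inequality again,
\[
\|Q-\E Q\|_p\le C\Big(\sum_i|a_i|^p\Big)^{1/p}\le C\theta\|A\|_F.
\]
If $p=2$, square and sum over $h$. If $p<2$, take $A=\sum_hg_hA_h$ for an independent standard normal vector $g$, and average the $p$th powers over $g$. The result follows since $\E|g^\top y|^p=C_p|y|^p$ and $\E\|A\|_F^p\le(\sum_h\|A_h\|_F^2)^{p/2}$.
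\end{proof}

For $h=(h_1,h_2)\in\Z\times(\Z/c\Z)$, let $|h|=|h_1|+|h_2|$, where $|h_2|$ is the cyclic distance to zero.

\begin{lemma}\label{lem:inv}
Let $A$ be a symmetric matrix indexed by a finite subset of $\Z\times(\Z/c\Z)$. Suppose that $\lambda_{\min}(A)\ge\lambda>0$ and $|A_{uv}|\le K(u-v)$, where $K(h)=C_0\rho(h_1)\mathbb I(|h_2|\le C_0)$. Then $|x|_\infty\le C|Ax|_\infty$ for all $x$, where $C$ depends only on $\lambda,C_0,\tau$.
\end{lemma}

\begin{proof}
For $m\in\Z\times(\Z/c\Z)$, let $H_m$ be the diagonal matrix with entries $H_m(u)=e^{-|u-m|/M}$. Put $N=\sup_m|H_mx|\ge|x|_\infty$. We have
\[
|H_m(u)-H_m(v)|\le\min(1,|u-v|/M)\{H_m(u)+H_m(v)\},\qquad H_m(v+h)=H_{m-h}(v).
\]
Summing over the diagonals $u-v=h$ gives
\[
|(AH_m-H_mA)x|\le2N\sum_hK(h)\min(1,|h|/M)\le\lambda N/2
\]
for a large $M=M(\lambda,C_0,\tau)$, by dominated convergence. Hence
\[
\lambda N\le\sup_m|AH_mx|\le\sup_m|H_mAx|+\lambda N/2\le C_M|Ax|_\infty+\lambda N/2.\qedhere
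\]
\end{proof}

By \eqref{eq:cov}, the lemma applies to $\Gamma(t)$ with $c=1$. Thus $\Omega(t)$ has bounded absolute row sums. Being symmetric, it is uniformly bounded on every $\ell_s$, $1\le s\le\infty$.

\subsubsection{Proof of Theorem \ref{thm:pop}}
\label{app:pop}

Part (a) is the definition of $\phi$.

For part (b), fix $j$ and $t$. Let $x=\Omega e_j$, where $e_j$ is the $j$th unit vector, and let $V$ be diagonal with entries $v_k=(1+|k-j|/M)^\tau$, $M\ge1$. Then $\Gamma Vx=e_j+BVx$, where $B_{km}=\Gamma_{km}(1-v_k/v_m)$. If $v_k\le2^\tau v_m$, then $|B_{km}|\le C\rho(k-m)\min(1,|k-m|/M)$. Otherwise $|k-m|\ge(M+|k-j|)/2$, and so $|B_{km}|\le CM^{-\tau}/v_m$. Since $\sum_m1/v_m\le CM$, the absolute row sums of $B$ tend to zero uniformly as $M\to\infty$. For a large fixed $M$, Lemma \ref{lem:inv} gives $|Vx|_\infty\le C+|Vx|_\infty/2$, whence $w_j(k)\le C\rho(j-k)$. The bound on $D^*(j)$ follows from \eqref{eq:cov} and
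\[
\phi(s)-\phi(t)=\Omega(s)\{\nu(s)-\nu(t)\}+\{\Omega(s)-\Omega(t)\}\nu(t).
\]

For part (c), all three quantities are at most $2\sum_kw_j(k)\sup_t|\gamma(t,k)|\le C(\rho*\rho)(j)\le Cj^{-\tau}$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

All sums over $i$ run from $b+1$ to $n$. For $u:[0,1]\to\mathbb R^b$, put $\|u\|_\Gamma^2=n^{-1}\sum_iu(t_i)^\top\Gamma(t_i)u(t_i)$. On $\V_c^b$ this form has the matrix
\[
\Sigma=n^{-1}\sum_i\Gamma(t_i)\otimes\alpha(t_i)\alpha(t_i)^\top,\qquad\lambda_{\min}(\Sigma)\ge\kappa\kappa_0 .
\]
Let $f$ be the orthogonal projection of $\phi$ onto $\V_c^b$ for this form. As $\Gamma\phi=\nu$, it is determined by
\begin{equation}\label{eq:proj}
\sum_i\{\nu(t_i)-\Gamma(t_i)f(t_i)\}\otimes\alpha(t_i)=0.
\end{equation}
Since $\phi^\top\Gamma\phi\le|\nu|^2/\kappa\le C$, we have $\kappa n^{-1}\sum_i|f(t_i)|^2\le\|f\|_\Gamma^2\le\|\phi\|_\Gamma^2\le C$.

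For part (a), we bound $\widehat\phi-f$ and $f-\phi$ in turn.

\medskip\noindent\emph{The random part.} We show that
\begin{equation}\label{eq:stoch}
\sup_t|\widehat\phi(t)-f(t)|=O_\P\big(\theta\zeta_c^2\sqrt{b/n}\big).
\end{equation}
Let $\widehat\beta$ and $\beta$ be the coefficient vectors of $\widehat\phi$ and $f$, and let $W_i=X_i\otimes\alpha(t_i)$. The normal equations are $\widehat\Sigma(\widehat\beta-\beta)=T$, where
\[
\widehat\Sigma=n^{-1}\sum_iW_iW_i^\top,\qquad T=n^{-1}\sum_iW_i\{z_i-f(t_i)^\top X_i\}.
\]
Every entry of $\widehat\Sigma$ and $T$ is a quadratic form in $z$. For the $((j,\ell),(k,m))$ entry of $\widehat\Sigma$, the squared Frobenius norm is $n^{-2}\sum_i\alpha_\ell(t_i)^2\alpha_m(t_i)^2$. For the $(j,\ell)$ entry of $T$, it is $n^{-2}\sum_i\alpha_\ell(t_i)^2\{1+|f(t_i)|^2\}$. Summing over the entries, Lemma \ref{lem:quad} gives
\[
\|\widehat\Sigma-\E\widehat\Sigma\|_F=O_\P(\theta b\zeta_c^2/\sqrt n)=o_\P(1),\qquad |T-\E T|=O_\P\big(\theta\zeta_c\sqrt{b/n}\big).
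\]

For the means, let $E_i$ be the covariance matrix of $(z_i,\ldots,z_{i-b})$ minus $\Gamma^{b+1}(t_i)$. By the Lipschitz condition and \eqref{eq:cov}, its $(j,k)$ entry is at most $C\min\{b/n,\rho(j-k)\}$ in modulus. Hence
\[
\|E_i\|\le C\sum_{h=0}^b\min\{b/n,\rho(h)\}\le C\sqrt{b/n}.
\]
For $\tau\ge2$, the last step follows by splitting the sum at $\sqrt{n/b}$. For $\tau<2$, the sum is $O(b^2/n)$ and \eqref{eq:growth} gives $b^3=O(n)$. Using \eqref{eq:proj} to cancel the main term of $\E T$, we obtain
\begin{gather*}
\|\E\widehat\Sigma-\Sigma\|\le C\zeta_c^2\sqrt{b/n}=o(1),\\
|\E T|\le\zeta_c\,n^{-1}\sum_i\|E_i\|\{1+|f(t_i)|\}\le C\zeta_c\sqrt{b/n}.
\end{gather*}
So $\lambda_{\min}(\widehat\Sigma)\ge\kappa\kappa_0/2$ with probability tending to one. On that event $|\widehat\phi(t)-f(t)|\le\zeta_c|\widehat\beta-\beta|\le C\zeta_c|T|$ for all $t$, which proves \eqref{eq:stoch}.

\medskip\noindent\emph{The deterministic part.} We show that
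\begin{equation}\label{eq:bias}
\sup_t|f(t)-\phi(t)|_\infty\le C\Lambda c^{-d}.
\end{equation}
We first check that the $\phi_j$ are uniformly smooth. The Landau--Kolmogorov inequality states that $\|h^{(m)}\|_{C^0}\le C\|h\|_{C^0}^{1-m/d}\|h\|_{C^d}^{m/d}$ for $0\le m\le d$ (DeVore and Lorentz, 1993, Chapter 2). It gives $|\partial_t^m\gamma(t,k)|\le C\rho(k)^{1-m/d}$, a sequence in $\ell_{s_m}$, where $1/s_m=1-m/d$. Differentiating $\Gamma\phi=\nu$ gives
\[
\phi^{(m)}=\Omega\Big\{\nu^{(m)}-\sum_{l=1}^m\binom ml\Gamma^{(l)}\phi^{(m-l)}\Big\}.
\]
Since $1/s_l+1/s_{m-l}=1+1/s_m$, Young's inequality and induction yield $|\phi^{(m)}(t)|_{s_m}\le C$ for $0\le m\le d$. Hence $\max_j\|\phi_j\|_{C^d}\le C$. By Assumption \ref{as:sieve}(ii), some $u\in\V_c^b$ has $\sup_t|\phi(t)-u(t)|_\infty\le Cc^{-d}$.

Let $x$ be the coefficient vector of $f-u$, which is the projection of $\phi-u$. Then $\kappa\kappa_0|x|^2\le\|\phi-u\|_\Gamma^2\le Cbc^{-2d}$ and $|f(t)-u(t)|\le\zeta_c|x|$. This proves \eqref{eq:bias} with $\Lambda=\zeta_c\sqrt b$.

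For a local sieve, we may take $\alpha$ to be the local basis in this step, since $f$ depends only on $\V_c$. Each $\alpha_\ell$ is then bounded by $C\sqrt c$ and is nonzero at $O(n/c)$ grid points. So $\Sigma$, indexed by $(j,\ell)$, satisfies the conditions of Lemma \ref{lem:inv}, and
\[
|x|_\infty\le C|\Sigma x|_\infty=C\Big|n^{-1}\sum_i\big[\Gamma(t_i)\{\phi(t_i)-u(t_i)\}\big]\otimes\alpha(t_i)\Big|_\infty\le Cc^{-d-1/2}.
\]
As $|\alpha(t)|_1\le C\sqrt c$, this proves \eqref{eq:bias} with $\Lambda=1$.

\medskip
Since $|\osc h-\osc\tilde h|\le2\sup_t|h(t)-\tilde h(t)|$, \eqref{eq:stoch} and \eqref{eq:bias} give the rate $r$. Moreover, $\zeta_c^2\sqrt{b/n}\le\xi_c\zeta_c\sqrt{bc/n}\le R$, and $\zeta_c\sqrt b\,c^{-d}=O(R)$ when $n=O(\xi_c^2c^{2d+1})$. Thus $r=O(R)$ in the stated cases, and part (a) is proved.

For part (b), part (a) gives $|S_g-S_g^*|=O_\P(r_g)=o_\P(\Delta)$. With probability tending to one both errors are below $\Delta/4$, and then $|S_1-S_2|>\Delta/2$.

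For part (c), every $j\in J$ exceeds $b/2$. If $\log b\ge4$, then $|j-k|<b/\log b$ forces $k>b/4$. By \eqref{eq:w} and \eqref{eq:cov},
\[
L(j)\le C(b/\log b)^{1-\tau}\sum_{k\ge1}k^{-\tau}+C\sum_{k>b/4}k^{-\tau}\le Cb^{2-\tau}\le C\Psi.
\]
If $\log b<4$, then $L(j)\le C$ and $\Psi\ge b^{2-\tau}$ is bounded away from zero. \qed

\subsubsection{Proof of Corollary \ref{cor}}
\label{app:cor}

By Theorem \ref{thm:main}(a) and a union bound, with probability tending to one every feature from class $g$ is at distance less than $\Delta/4$ from $S_g^*$, for $g=1,2$. The same then holds for the class medians. Each testing feature is thus less than $\Delta/2$ from the median of its own class, and more than $\Delta/2$ from the other. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. \emph{Journal of Econometrics}, 186:345--366.

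Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42.

Chen, X. and Christensen, T. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188:447--465.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Ding, X., Qian, C., and Wang, J. (2026). Structural approximations for multivariate locally stationary time series with applications to seizure detection in multichannel EEG. arXiv:2612.02763.

Ding, X. and Zhou, Z. (2020). Estimation and inference for precision matrices of nonstationary time series. \emph{Annals of Statistics}, 48:2455--2477.

Ding, X. and Zhou, Z. (2023). Autoregressive approximations to nonstationary time series with inference and applications. \emph{Annals of Statistics}, 51:1207--1231.

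Ding, X. and Zhou, Z. (2025). On the partial autocorrelation function for locally stationary time series: Characterization, estimation and inference. \emph{Biometrika}. arXiv:2401.15778.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Annals of Statistics}, 31:1600--1635.

Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Annales de l'Institut Henri Poincar\'e C}, 7:461--476.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory}, 26:1218--1245.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics}, 79:147--168.

Qian, C., Ding, X., and Li, L. (2025). Structural classification of locally stationary time series based on second-order characteristics. arXiv:2507.04237.

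Shin, C. E. and Sun, Q. (2009). Stability of localized operators. \emph{Journal of Functional Analysis}, 256:2417--2439.

Sj\"ostrand, J. (1995). Wiener type algebras of pseudodifferential operators. \emph{S\'eminaire sur les \'Equations aux D\'eriv\'ees Partielles, 1994--1995}, \'Ecole Polytechnique.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences}, 102:14150--14154.

Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. arXiv:1511.02723.

\endgroup

\end{document}
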